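# Limits of critical feature learning in deep erf networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ways to strengthen feature learning in a deep network are to tune it to criticality and to scale down its output. We determine what they can achieve together in the large-width Bayesian kernel theory of Fischer et al. (2024). We consider bias-free erf networks of depth $L$ at the critical weight variance, with label noise scaled like the output. The training set is any fixed binary task without parallel inputs. For at least three samples, aligning the kernel at relative depth $s<1$ with the target requires a feature scale that is a tower of exponentials of height $(1-s)L-o(L)$, and this height is sharp. In a critical linear network any fixed feature scale suffices. The bound follows from a non-perturbative analysis of the maximum a posteriori kernels. Alignment enters from the output as a front with a data-independent tail, and exponentiating the feature scale advances the front by only about one layer. For two antipodal clusters we obtain the limiting depth profile in closed form.

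## 1 Introduction

The benefit of depth is usually attributed to hidden layers adapting to the task. For wide Bayesian networks, Fischer et al. (2024) describe this adaptation by an action for the kernels of all layers. Its stationary points obey forward-backward equations. Expanding these around the neural network Gaussian process (NNGP), they identify two ways to promote feature learning. Criticality lets the error signal travel through many layers. Dividing the readout variance by a feature scale $\gamma_0$ enlarges the signal, so that the correction reaching the input layer grows in proportion to $\gamma_0$.

This suggests that a critical network with a large feature scale aligns with the target throughout its depth. For linear networks this is true. One might expect the same of critical erf networks without biases, whose preactivations shrink with depth until almost all layers are nearly linear.

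We show that this expectation fails, because the last layers saturate and shield the others. Write $\gamma_0=\gamma N$ for width $N$, and let $\log^*$ denote the iterated logarithm. For critical bias-free erf networks, fixed binary data without parallel inputs, and noise scaled like the output, we contribute:

- a ceiling on the adaptation of all layers before layer $T=L-\log^*\gamma$, which depends on $\gamma$ only through $T$;
- a matching profile for $\gamma$ above a constant: for $1\ll k\ll T$, the kernel of layer $T-k$ is asymptotically $YY^{\mathsf T}/(2k)$, whatever the inputs;
- for at least three samples, the sharp threshold $\log^*\gamma\approx(1-s)L$ for aligning layer $sL$;
- a solvable example, in which the kernel of layer $sT$ exceeds the NNGP by the limiting factor $\pi s/\sin\pi s$.

## 2 Related works

The action we study is that of Fischer et al. (2024) with an extensive feature scale. Equivalent or closely related variational problems appear in Yang et al. (2023), Lauditi et al. (2025) and Papagiannouli et al. (2026), who build on the large deviation results of Macci et al. (2024). For deep non-linear networks, these works find the solutions numerically or by approximation. Van Meegen and Sompolinsky (2024) describe the neural codes of rich sigmoidal networks at fixed depth.

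Explicit laws across layers are known for linear networks (van Meegen and Sompolinsky, 2024; Lauditi et al., 2025; Gawade et al., 2026). There the target direction is amplified geometrically, resembling the empirical law of He and Su (2023). Hanin and Zlokapa (2024) and Hanin and Jiang (2026) treat large depth with activations shaped to be nearly linear, and expand in $LP/N$ for $P$ samples. We keep the activation fixed and make no expansion in the feature scale. We know of no earlier bound on kernel adaptation in this setting that is uniform in depth and feature scale.

The critical prior, including its $1/l$ decay, is well understood (Schoenholz et al., 2017; Roberts et al., 2022). Our proofs borrow the quasi-potential and time-reversed relaxation paths from Freidlin and Wentzell (1984). Interior bounds that ignore the boundary data go back to Keller (1957) and Osserman (1957). A physical analogue is critical adsorption (Fisher and de Gennes, 1978).

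## 3 Kernel action of a critical network

### 3.1 Network and feature scale

Consider
$$h^{(0)}=W^{(0)}x,\qquad h^{(l)}=W^{(l)}\operatorname{erf}(h^{(l-1)})\quad(1\le l\le L),$$
with hidden width $N$ and scalar output $h^{(L)}$. The weights are independent centered Gaussians. The input weights have a fixed variance and produce the input kernel $C^{(0)}\propto XX^{\mathsf T}$. Hidden weights have variance $g/N$ at the critical value $g=\pi/4$.

The readout weights have variance $g/(\gamma_0N)$, where $\gamma_0=\gamma N$. The label noise has variance $\kappa/\gamma_0$, with $\kappa\ge0$ fixed. Put
$$\sigma(h)=\sqrt g\operatorname{erf}(h)=\int_0^he^{-x^2}dx,\qquad C^{(l)}_{\alpha\beta}=\frac1N\,\sigma(h^{(l-1)}_\alpha)\cdot\sigma(h^{(l-1)}_\beta).$$

We fix $P$ non-zero inputs, no two of them parallel or antiparallel, and labels $Y\in\{\pm1\}^P$.

### 3.2 Maximum a posteriori kernels

The maximum a posteriori (MAP) kernels at large width minimize
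$$J(C)=\sum_{l=0}^{L-1}I_l+\frac\gamma2\,Y^{\mathsf T}(C^{(L)}+\kappa\mathbb I)^{-1}Y,\tag{1}$$
$$I_l=\sup_{\tilde C}\Big[\operatorname{tr}\tilde CC^{(l+1)}-\ln\big\langle e^{\sigma(h)^{\mathsf T}\tilde C\sigma(h)}\big\rangle_{\mathcal N(0,C^{(l)})}\Big].\tag{2}$$
The kernels $C^{(1)},\dots,C^{(L)}$ range over positive semidefinite matrices with diagonal at most $g$. For singular $M$ we read $Y^{\mathsf T}M^{-1}Y$ as $\sup_v(2v\cdot Y-v^{\mathsf T}Mv)$. Minimizers exist by lower semicontinuity. For $\kappa>0$, the posterior concentrates on them as $N\to\infty$ at fixed $L$ and $\gamma$ (Appendix E).

The term $I_l$ is the relative entropy per neuron spent in deforming layer $l+1$. We measure the adaptation of the first $m$ layers by
$$\mathcal B_m=\sum_{l<m}I_l .$$
Define
$$\ell_0=\gamma,\quad \ell_{k+1}=\ln\ell_k,\quad n=\log^*\gamma=\min\{k:\ell_k\le1\},\quad T=L-n.$$

Fix $A\ge0$, and call $C$ *near-MAP* if $J(C)\le\min J+A/T$. The full action of Fischer et al. is $-NJ-\frac12\ln\det(C^{(L)}+\kappa\mathbb I)$ up to a constant. For $\kappa>0$ and $N\ge L$, its maximizers are therefore near-MAP with $A=Pg/(2\kappa)$.

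The constants $K,c>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $C^{(0)},Y,\kappa,A$. **They do not depend on $L$ or $\gamma$.**

## 4 Limits to the interplay of criticality and output scale

### 4.1 Adaptation in the bulk is bounded

**Theorem 1.** *Let $\gamma>0$ and $T\ge K$. All near-MAP kernels satisfy the following.*

*(a) $\mathcal B_m\le K/(T-m)$ for $1\le m<T$.*

*(b) For each $s<1$ there is $K_s$, independent of $L$ and $\gamma$, such that if $T\ge K_s$, the eigenvalues of $C^{(l)}$ lie in $[1/(K_sl),\,K_s/l]$ for $1\le l\le sT$.*

The NNGP kernels obey (b) as well. Learning thus changes the bulk kernels by at most a bounded factor in any direction.

The mechanism is as follows. A large $\gamma$ pushes the last hidden layer to within about $1/\gamma$ of saturation. This needs squared preactivations of order $\ln\gamma$ only. The preceding layer then faces the same problem with $\gamma$ replaced by $\ln\gamma$. After $\log^*\gamma$ layers, the demand is of order one.

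### 4.2 Alignment enters as a universal front

**Theorem 2.** *Let $\gamma,T\ge K$. All near-MAP kernels satisfy the following, with $q_m=C^{(m)}_{11}$.*

*(a) For $T/2\le m\le L$ and all $\alpha,\beta$,*
$$|C^{(m)}_{\alpha\beta}-q_my_\alpha y_\beta|\le K/T.$$

*(b) For $K\le k\le T/K$, both $2k\,q_{T-k}$ and $k\,\mathcal B_{T-k}$ equal*
$$1+O\big(k^{-1/2}+(k/T)^{1/2}\big).$$

*(c) For $0\le k\le n-K$ and all $\alpha,\beta$,*
$$-\ln\big(g-y_\alpha y_\beta C^{(L-k)}_{\alpha\beta}\big)\asymp\ell_{k+1}.$$

Part (b) shows that Theorem 1(a) has the right order. The limiting constants $1/2$ and $1$ depend on neither the data, the noise, nor the feature scale.

### 4.3 Aligning a given layer requires a tower

The centered kernel alignment (CKA) of $C$ is the cosine between $HCH$ and $HYY^{\mathsf T}H$, where $H$ projects out the constant vector.

**Corollary 3.** *Let $P\ge3$, with both labels present, and fix $s\in(0,1)$. Let $L\to\infty$ with $(\log^*\gamma)/L\to\theta\in[0,1)$. The CKA of a near-MAP kernel $C^{(\lfloor sL\rfloor)}$ tends to one if $\theta\ge1-s$. It stays bounded away from one if $\theta<1-s$.*

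For scale, $\log^*\gamma\le4$ whenever $\gamma\le10^{10^6}$.

Compare a critical linear network with $\kappa=0$ and invertible $C^{(0)}$. In our notation, the known geometric solution is
$$C^{(l)}=C^{(0)}+\frac{(1+u)^l-1}{R}\,YY^{\mathsf T},\qquad u(1+u)^L=\gamma R,$$
where $R=Y^{\mathsf T}[C^{(0)}]^{-1}Y$. For any fixed $\gamma>0$ we have $(1+u)^{sL}\to\infty$, so the CKA tends to one at every relative depth.

### 4.4 An exactly solvable example

Take two antipodal clusters, $x_\alpha=y_\alpha x$ with $x\ne0$. Finite action forces $C^{(l)}=q_lYY^{\mathsf T}$, and (1) becomes the problem with $P=1$ and noise $\kappa/P$.

**Theorem 4.** *For these data, let $T\to\infty$ with $\gamma\ge K$ varying arbitrarily. The minimizers of (1) satisfy*
$$2T\,q_{\lfloor sT\rfloor}\to\frac{\pi}{\sin\pi s}\qquad(0<s<1).$$

The NNGP has $q_l\sim1/(2l)$. Halfway to the front, learning therefore amplifies the kernel by the limiting factor $\pi/2$, however large $\gamma$ is.

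## 5 Discussion

At criticality the target's influence has a long range: the aligned component decays only as $1/k$ with the distance from the front. Once the feature scale exceeds a constant, it no longer changes the leading amplitude of this tail. It moves the front, by $\log^*\gamma$ layers. This is compatible with the linear growth in $\gamma_0$ found by Fischer et al., which concerns small corrections. Our results show where that growth ends.

**Limitations.** We treat erf networks with zero bias at exact criticality. The constants depend on the data, so the limit $P\propto N$ is not covered. The theorems concern global and near-global minimizers, and say nothing about other stationary points. They apply to actual posteriors when $\kappa>0$ and the width is sent to infinity first.

**Outlook.** The mechanism suggests that the rate at which the activation saturates sets how far the feature scale penetrates. Other activations and the critical line at positive bias remain open.

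# Appendix

Appendix A analyzes a scalar problem. Appendix B builds kernels whose action exceeds the scalar minimum by $O(1/T)$. Appendix C deduces that every pair of samples nearly solves the scalar problem, which gives the main results.

Constants may change from line to line, and $T$ is assumed larger than a constant. We use
$$h^2-\tfrac23h^4\le\sigma^2\le h^2,\qquad ce^{-2h^2}\le g-\sigma^2\le2e^{-h^2},\tag{3}$$
and, for standard normal $\xi$,
$$\langle\sigma(h+\sqrt\tau\,\xi)\rangle_\xi=\sigma\big(h/\sqrt{1+2\tau}\big).\tag{4}$$
The NNGP map is (Williams, 1996)
$$F(C)_{\alpha\beta}=\tfrac12\arcsin\frac{2C_{\alpha\beta}}{\sqrt{(1+2C_{\alpha\alpha})(1+2C_{\beta\beta})}}.$$
For scalars, $F(p)=p-2p^2+O(p^3)$ and $0<F(p)<p$ for $p>0$. Hence, on $(0,g]$,
$$p-F(p)\asymp p^2,\qquad 1/F(p)-1/p\asymp1.\tag{5}$$

## A The scalar problem

### A.1 Cost of one layer

For $p,r\in[0,g]$ put
$$\Lambda(t,p)=\ln\langle e^{t\sigma^2}\rangle_{\mathcal N(0,p)},\qquad i(r|p)=\sup_{t\ge0}\,[tr-\Lambda(t,p)].$$
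The function $i$ is convex and non-decreasing in $r$, and vanishes for $r\le F(p)$. It is infinite if $r=g$ or if $r>p=0$. For $p>0$ and $r<g$, the Gibbs principle gives
$$i(r|p)=\min\{\mathrm{KL}(\nu\|\mathcal N(0,p)):\langle\sigma^2\rangle_\nu\ge r\},\tag{6}$$
attained at $\nu\propto e^{t\sigma^2}\mathcal N(0,p)$ for the optimal $t$.

Since $\operatorname{Var}\sigma^2=2p^2+O(p^3)$, Taylor expansion gives
$$\Lambda(t,p)\le tp+t(t-2)p^2+Kp^3\qquad(0\le t\le3).\tag{7}$$
It also gives $\Lambda(t,p)\le tF(p)+Kt^2p^2$ for $0\le tp\le\frac14$. Optimizing the latter bound yields
$$i(r|p)\ge c\min(v,v^2),\qquad v=(r-F(p))_+/p.\tag{8}$$
Thus $r\le F(p)(1+K\sqrt i+Ki)$. With (5),
$$r\le F(p)e^{K\sqrt i},\qquad 1/r\ge(1/p+c)e^{-K\sqrt i}.\tag{9}$$

For a path $q\in[0,g]^L$, with $q_1$ free, define
$$i_l=i(q_{l+1}|q_l),\qquad b_m=\sum_{1\le l<m}i_l,$$
$$D(r)=\frac{\gamma}{2(r+\kappa/P)},\qquad j(q)=b_L+D(q_L).$$
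Let $j_*=\min j$. Call $q$ *good* if $j(q)\le j_*+\delta$, where $\delta=A'/T$ for a fixed $A'\ge1$. Constants in Appendix A may depend on $A'$.

### A.2 Quasi-potential

Let $U(r)$ be the infimum of $\sum_{l<0}i(p_{l+1}|p_l)$ over sequences with $p_0=r$ and $p_l\to0$ as $l\to-\infty$.

**Lemma 5.** *For $0\le r\le r'<g$,*
$$U(r')-U(r)\ge c(r'-r),\qquad U(r)\le-K\ln(g-r).$$
*For $r\le\frac12$, also $U(r)\le2r+Kr^2$.*

*Proof.* For $p\le\frac12$, the step from $F(p)$ to $p$ can use $\nu=\mathcal N(0,F^{-1}(p))$. The variance ratio is $1+4p+O(p^2)$. The cost is therefore at most
$$4p^2+O(p^3)\le2(p-F(p))(1+Kp).$$
Summing along the reversed orbit $p_{-k}=F^k(r)$ proves the last claim.

For $r>\frac12$, first reach $\frac12$ and then use $\nu=\mathcal N(z,\frac12)$, at cost $z^2$. By (3), (4) and Jensen's inequality, $\langle\sigma^2\rangle_\nu\ge g-2e^{-z^2/2}$. This proves the logarithmic bound, which for $r\le\frac12$ follows from $g<1$.

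By (5) and (8), $i(p|p)\ge c(p-F(p))$. By convexity, $i(\cdot|p)$ has slope at least $c$ on $[p,g)$. Every upward step thus costs at least $c$ times its height, which settles the first claim for $r=0$. For $0<r<r'$, take a sequence ending at $r'$. Stop it at its first entry above $r$ and lower that entry to $r$. This saves at least $c(r'-r)$. ∎

The first $m$ entries of a path can be replaced by the last $m$ entries of a sequence nearly attaining $U(q_m)$. Good paths therefore satisfy
$$b_m\le U(q_m)+\delta.\tag{10}$$

### A.3 Saturated layers

Put $z_l=-\ln(g-q_l)$.

**Lemma 6.** *For good paths,*
$$b_{L-k},\ z_{L-k}\le K\max(\ell_{k+1},1)\qquad(0\le k\le n),$$
$$z_{L-k}\ge\ell_{k+1}/4\qquad(0\le k\le n-K).$$

*Proof.* For $l<L$ with $q_l>0$, let $\nu_l$ attain (6) for step $l$, and put $M_l=\langle h^2\rangle_{\nu_l}$. Then
$$z_{l+1}/2-K\le M_l\le4q_l(1+i_l).\tag{11}$$
The left side follows from (3) and Jensen's inequality. The right side is the entropy inequality with test function $h^2/(4q_l)$.

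With $\nu_l$ held fixed, step $l$ from variance $p$ costs at most
$$G(p)=\mathrm{KL}(\nu_l\|\mathcal N(0,p))=\frac{M_l}{2p}+\frac12\ln p+\text{const},$$
with equality at $p=q_l$. For $l=L$, put $G=D$ and $M_L=\gamma$. In both cases $-G'\le2M_l$ on $[\frac12,g]$. If $M_l\ge2$, also $-G'\ge cM_l$ on $(0,g]$.

Let $r=g-1/(4+M_l)>\frac12$. Replacing the first $l$ entries by a sequence ending at $r$ gives
$$b_l+G(q_l)-G(r)\le U(r)+\delta\le K\ln(4+M_l).\tag{12}$$
If $q_l\ge r$, then $G(r)-G(q_l)\le2$, so $b_l\le K\ln(4+M_l)$. If $q_l<r$, (10) gives the same bound. With (11),
$$b_L\le K\ln(4+\gamma),\qquad b_l\le K\ln(8+4b_{l+1}),\qquad z_{l+1}\le K(1+b_{l+1}).$$
These also hold if $q_l=0$, since then $b_l\le\delta$ and $q_{l+1}=0$. Choose $K'\ge K+K\ln(8+4K')$. Induction gives $b_{L-k}\le K'\max(\ell_{k+1},1)$, and the upper bounds follow.

If $M_l\ge2$, (12) also yields $g-q_l\le K\ln(4+M_l)/M_l$. By (11), there is a constant $Z$ such that $z_L\ge\frac12\ln\gamma$ if $\gamma\ge Z$, and $z_l\ge\frac12\ln z_{l+1}$ if $z_{l+1}\ge Z$. Induction gives $z_{L-k}\ge\ell_{k+1}/4$ as long as $\ell_k\ge\max(16,4Z)$. This condition holds for $k\le n-K$. ∎

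We will use two consequences. For any constant $K_1$, $b_l$ is bounded for $l\le T+K_1$. By taking $K_1$ large, we can make all $q_l$ with $l\ge T+K_1$ as close to $g$ as desired.

### A.4 Ceiling

**Lemma 7.** *For good paths and $1\le m<T$,*
$$b_m\le\frac K{T-m},\qquad q_m\le\frac K{\min(m,T-m)}.$$
*For $T/4\le l\le m\le L$,*
$$|b_m-U(q_m)|\le K/T,\qquad q_l\le q_m+K/T.\tag{13}$$

*Proof.* Let $B=b_m$. By Lemma 6, $B\le b_T\le K$, and we may assume $B\ge2\delta$. For $l\ge m$, (10) and Lemma 5 give $1/q_l\le K/B$. Hence (9) implies
$$1/q_{l+1}\ge1/q_l+c-(K/B)\sqrt{i_l}.$$
If $b_{m+k}\le2B$, summing and applying Cauchy–Schwarz gives
$$ck\le(K/B)\big(1+\sqrt{kB}\big),$$
so $k\le K/B$. Thus, within $K/B$ layers, either $b$ doubles or layer $T$ is reached. Summing over successive doublings gives $T-m\le K/B$.

Next, iterate (9) over the $k=\min(m-1,T-m)$ steps preceding $m$. There $\sum\sqrt{i_l}\le\sqrt{kb_m}\le K$, so $1/q_m\ge ck$. For $m=1$, use $q_1\le g$.

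Put $l_0=\lceil T/4\rceil$. Concatenation gives
$$U(q_m)\le U(q_{l_0})+b_m\le b_m+K/T.$$
Together with (10), this proves the first part of (13). The second follows from $b_l\le b_m$ and the slope bound in Lemma 5. ∎

### A.5 Tail of the front

**Lemma 8.** *For good paths, $\gamma\ge K$ and $K\le k\le T/K$, both $2kq_{T-k}$ and $kb_{T-k}$ equal $1+O(k^{-1/2}+(k/T)^{1/2})$.*

*Proof.* Let $m\ge T/2$, $w=1/q_m$ and $\eta^2=1/w+w/T$. Suppose $\eta\le\eta_0$, a sufficiently small constant. Sums below run over $l_0\le l<m$.

Write $\Delta_l=q_{l+1}-q_l$. Lemmas 5 and 7 give
$$q_l\le\frac Kw,\qquad \sum\Delta_l=\frac{1+O(\eta^2)}w,\qquad b_m\le\frac{2+K\eta^2}w.$$
By (7), for every $t\in[0,3]$,
$$i_l\ge t\Delta_l-t(t-2)q_l^2-Kq_l^3.$$
Taking $t=1$ shows that $\sum q_l^2\le K/w$, and hence $\sum q_l^3\le K\eta^2/w$.

Now put $e_l=\Delta_l-2q_l^2$ and take $t=2+\eta\operatorname{sign}e_l$. This gives
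$$i_l\ge2\Delta_l+\eta|e_l|-\eta^2q_l^2-Kq_l^3.$$
Summing and comparing with the upper bound on $b_m$ yields
$$b_m=\frac{2+O(\eta^2)}w,\qquad\sum|e_l|\le\frac{K\eta}w.\tag{14}$$

Consider the window $m-w\le l\le m$, which lies above $l_0$. Iterating $q_{l+1}\le(1+K/w)q_l+|e_l|$ gives $1/w\le K(q_l+\eta/w)$. So $q_l\asymp1/w$ in this window, and
$$\frac1{q_l}-\frac1{q_{l+1}}=\frac{2q_l^2+e_l}{q_lq_{l+1}}=2+O\big(1/w+w^2|e_l|\big).$$
Consequently,
$$1/q_{m-k}=w+2k+O(\eta w)\qquad(0\le k\le w).\tag{15}$$

Start at $m_0=T-k_0$, with the constant $k_0$ so large that $q_{m_0}\le\eta_0^2/2$. Since $\gamma\ge K$, Lemma 6 provides a layer $T+K_1\le L$ with $q\ge\frac12$ and $b\le K$. Applying (9) to the boundedly many steps in between gives $q_{m_0}\ge c$.

Define $w_a=1/q_{m_a}$ and $m_{a+1}=m_a-\lfloor w_a\rfloor$. While $w_a\le\eta_0^2T/2$, induction with (15) gives $m_a\ge T/2$ and $2w_a\le w_{a+1}\le4w_a$. Hence $w_a\asymp T-m_a$, and the windows cover all layers $T-k$ with $k_0\le k\le T/K$. The errors $O(w_a^{1/2}+w_a^{3/2}T^{-1/2})$ sum geometrically, so
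$$1/q_{T-k}=2k+O\big(k^{1/2}+k^{3/2}T^{-1/2}\big).$$
Equation (14) gives the claim for $b_{T-k}$. ∎

## B From scalar paths to kernels

### B.1 Cheap deformations keep kernels well conditioned

**Lemma 9.** *Suppose $m\le T$ and $\mathcal B_m\le a/T$. For $T$ large in terms of $a$, all eigenvalues of $C^{(l)}$ are $\asymp1/l$ for $1\le l\le m$, with constants depending on $a$.*

*Proof.* The arcsine series writes $F(C^{(0)})$ as a positive combination of diagonally rescaled odd Hadamard powers of the matrix of input cosines. These powers are positive semidefinite and tend to $\mathbb I$. So $F(C^{(0)})$ is positive definite. Hoeffding's lemma in (2) gives $C^{(1)}=F(C^{(0)})+O(\sqrt{I_0})$, and hence $C^{(1)}\succeq c\mathbb I$.

Fix $1\le l<m$ and a unit vector $v$. Put $X=(v\cdot\sigma(h))^2$, with $h\sim\mathcal N(0,C^{(l)})$. Take $\tilde C=-tvv^{\mathsf T}$ in (2), and use $\ln\langle e^{-tX}\rangle\le-t\langle X\rangle+t^2\langle X^2\rangle/2$ for $t\ge0$. This gives
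$$v^{\mathsf T}C^{(l+1)}v\ge\langle X\rangle-\sqrt{2I_l\langle X^2\rangle}.\tag{16}$$

Let $Q_l$ be the largest diagonal entry of $C^{(l)}$, and $\lambda_l$ its smallest eigenvalue. Restricting (2) gives $i(C^{(l+1)}_{\alpha\alpha}|C^{(l)}_{\alpha\alpha})\le I_l$. So (9), and (16) for coordinate vectors, imply
$$Q_{l+1}=F(Q_l)e^{O(\sqrt{I_l})}.$$
As $\sum_{l<m}\sqrt{I_l}\le\sqrt a$, (5) gives $Q_l\asymp1/l$.

Write $\sigma(h_\alpha)=d_\alpha h_\alpha+R_\alpha$, with $d_\alpha=(1+2C^{(l)}_{\alpha\alpha})^{-1/2}$. By Gaussian integration by parts, $R_\alpha$ is uncorrelated with every $h_\beta$. Also $\|R_\alpha\|_{L^4}\le KQ_l^{3/2}$. With $S=\langle(\sum_\alpha v_\alpha d_\alpha h_\alpha)^2\rangle$, we obtain
$$\langle X\rangle\ge S\ge\frac{\lambda_l}{1+2Q_l},\qquad\langle X^2\rangle^{1/2}\le K(S+Q_l^3).$$
Insert these into (16), and use $F(Q)=Qe^{O(Q^2)}/(1+2Q)$:
$$\frac{\lambda_{l+1}}{Q_{l+1}}\ge\frac{\lambda_l}{Q_l}\,e^{-K(\sqrt{I_l}+Q_l^2)}-K\sqrt{I_l}\,Q_l^2.$$
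The exponents have bounded sum, and the subtracted terms sum to $O(T^{-1/2})$. Hence $\lambda_l/Q_l\ge c$. ∎

### B.2 Forward-backward equations for the scalar minimizer

Let $q$ minimize $j$. A positive orbit of $F$ has no step cost and beats every path ending at zero. So all $q_l>0$, and $q_l<g$ for $l\ge2$.

In this region $i$ is continuously differentiable, with $\partial_ri=t$ and $\partial_pi=-\partial_p\Lambda(t,p)$ at the unique optimal $t$. Write $\nu_l\propto e^{t_{l+1}\sigma^2}\mathcal N(0,q_l)$. Integration by parts gives
$$u_l:=M_l/q_l-1=2t_{l+1}\langle h\sigma\sigma'\rangle_{\nu_l}.$$
Stationarity gives $t_L=-D'(q_L)>0$ and $t_l=u_l/(2q_l)$ for $2\le l<L$. By backward induction all $t_l$ and $u_l$ are positive. Therefore
$$q_{l+1}=\langle\sigma^2\rangle_{\nu_l},\qquad u_l=\chi_lu_{l+1},\qquad\chi_l=\frac{\langle h\sigma\sigma'\rangle_{\nu_l}}{\langle\sigma^2\rangle_{\nu_l}}\le1,\tag{17}$$
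where the middle equation holds for $l\le L-2$.

In particular, $u_l$ is non-decreasing. Gaussians maximize entropy at fixed second moment, so $i_l\ge\frac12(u_l-\ln(1+u_l))$. Summing from $l$ to $(l+T)/2$ and using Lemma 7 gives
$$u_l\le K/(T-l)\qquad(l\le T-K).\tag{18}$$

Write the density of $\nu_l$ as $e^{-V}$. The function $V'(h)/h=1/q_l-2t_{l+1}\sigma\sigma'/h$ increases with $|h|$. Moreover, $\langle hV'\rangle=1$ and $\langle h^3V'\rangle=3M_l$. Chebyshev's association inequality under the weight $h^2\nu_l$ gives
$$\langle h^4\rangle_{\nu_l}\le3M_l^2.\tag{19}$$

We have the pointwise bounds $h\sigma\sigma'\ge h^2e^{-2h^2}$ and $\sigma^2-h\sigma\sigma'\le\frac23h^4$. Combine them with (3) and (19), applying Jensen's inequality under $h^2\nu_l$ to the first. This gives
$$\chi_l\ge e^{-6M_l},\qquad\text{and}\qquad\chi_l\ge1-\frac{2M_l}{1-2M_l}\quad\text{if }M_l<\tfrac12.\tag{20}$$

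### B.3 Lifting the minimizer

**Lemma 10.** $\min J\le j_*+K/T$.

*Proof.* By (2) and the Gibbs principle, $I_l\le\mathrm{KL}(\mu\|\mathcal N(0,C^{(l)}))$ for every law $\mu$ with $\langle\sigma\sigma^{\mathsf T}\rangle_\mu=C^{(l+1)}$. Let $q$ minimize $j$, and put $l_1=2\lfloor T/4\rfloor$.

*Erasing the inputs.* Follow the NNGP up to layer $l_1/2$, at no cost. Then interpolate linearly over $l_1/2$ layers to
$$C^{(l_1)}=q_{l_1}YY^{\mathsf T}+T^{-1}\mathbb I.$$
By Lemmas 7 and 9, the interpolating matrices have eigenvalues $\asymp1/T$ and increments $O(T^{-2})$.

Near zero, $F$ is a smooth map on symmetric matrices whose derivative at zero is the identity. Hence $F^{-1}(C^{(l+1)})=C^{(l)}+O(T^{-2})$, which is positive definite. The law $\mu=\mathcal N(0,F^{-1}(C^{(l+1)}))$ costs $O(T^{-2})$. The total cost of this stage is $O(1/T)$.

*Following the scalar path.* For $l\ge l_1$ we keep the form $C^{(l)}=q_lYY^{\mathsf T}+\tau_l\mathbb I$. Let $\mu$ be the law of
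$$h_\alpha=y_\alpha\big(\sqrt{1+2\tau_l}\,h+\sqrt{\tau_l}\,\xi_\alpha\big),$$
where $h\sim\nu_l$ and the $\xi_\alpha$ are independent standard normals. By (4) and (17), the next kernel is $q_{l+1}YY^{\mathsf T}+\tau_{l+1}\mathbb I$, with
$$\tau_{l+1}=\langle\operatorname{Var}_\xi\sigma(h_\alpha)\rangle_{\nu_l}.$$
Drawing $h$ from $\mathcal N(0,q_l/(1+2\tau_l))$ instead would produce $\mathcal N(0,C^{(l)})$. Data processing therefore gives
$$I_l\le i_l+\tau_l(1+u_l)-\tfrac12\ln(1+2\tau_l)\le i_l+\tau_lu_l+\tau_l^2.$$
The data term is $\gamma P/[2(Pq_L+\tau_L+\kappa)]\le D(q_L)$. It remains to show that $\sum_{l\ge l_1}(\tau_lu_l+\tau_l^2)\le K/T$.

*Summing the errors.* The Gaussian Poincaré inequality gives
$$\tau_{l+1}\le\tau_l\langle e^{-\omega_lh^2}\rangle_{\nu_l},\qquad\omega_l=\frac{2+4\tau_l}{1+4\tau_l}\in[\max(1,2-4\tau_l),\,2].$$
So $\tau_l\le1/T$. By (17),
$$\tau_{l+1}u_{l+1}\le\rho_l\,\tau_lu_l,\qquad\rho_l=\langle e^{-\omega_lh^2}\rangle_{\nu_l}/\chi_l.$$
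By (18), the initial value $\tau_{l_1}u_{l_1}$ is $O(T^{-2})$. For a large constant $K_1$, distinguish three ranges.

1. For $l_1\le l\le T-K_1$, (11) and Lemma 7 give $M_l\le K/(T-l)\le\frac18$. By (19),
$$\langle e^{-\omega_lh^2}\rangle_{\nu_l}\le1-2M_l+4M_l/T+6M_l^2.$$
The term $-2M_l$ cancels against (20), leaving $\rho_l\le1+K(T-l)^{-2}$. These factors have bounded product.

2. For $|l-T|<K_1$, Lemma 6 and (11) bound $M_l$. By (20), each of these boundedly many factors is bounded.

3. For $l\ge T+K_1$, Lemma 6 makes $q_l\ge\frac12$ and $q_{l+1}$ as close to $g$ as desired. This forces $t_{l+1}$ to be large. The function $e^{-h^2}(h\sigma/(2g)-1)$ is positive outside a bounded interval, and $\sigma^2$ increases strictly with $|h|$. Its $\nu_l$-average is thus positive for large $t_{l+1}$, uniformly in $q_l\in[\frac12,g]$. Hence $\langle e^{-h^2}\rangle_{\nu_l}\le\chi_l/2$, which gives $\rho_l\le\frac12$ and $\tau_{l+1}\le\tau_l/2$.

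The summands are $O(T^{-2})$ on the $O(T)$ layers of the first two ranges. They decay geometrically on the third. ∎

## C Reduction to pairs of samples

Let $C$ be near-MAP. For each pair $\alpha,\beta$, including $\alpha=\beta$, put
$$q^{\alpha\beta}_l=v^{\mathsf T}C^{(l)}v,\qquad v=(y_\alpha\mathbf e_\alpha+y_\beta\mathbf e_\beta)/2,$$
where $\mathbf e_\alpha$ are the coordinate vectors. Then
$$y_\alpha y_\beta C^{(l)}_{\alpha\beta}=2q_l^{\alpha\beta}-\tfrac12\big(q_l^{\alpha\alpha}+q_l^{\beta\beta}\big)\le q_l^{\alpha\beta}.\tag{21}$$

**Lemma 11.** *Every $q^{\alpha\beta}$ is good for a constant $A'$. Its partial costs satisfy $0\le\mathcal B_m-b_m^{\alpha\beta}\le K/T$ for all $m$.*

*Proof.* The function $\sigma$ is odd, increasing, and concave on $[0,\infty)$. Therefore
$$|\sigma(x)+\sigma(x')|\le2\,|\sigma((x+x')/2)|.$$
For equal signs this is concavity. For opposite signs it follows from subadditivity. Thus $(v\cdot\sigma(h))^2\le\sigma(v\cdot h)^2$, and taking $\tilde C=tvv^{\mathsf T}$ in (2) gives
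$$I_l\ge i(q^{\alpha\beta}_{l+1}|q^{\alpha\beta}_l).\tag{22}$$

Let $E$ be the data term in (1). Lemma 10 gives $\mathcal B_L+E\le j_*+K/T$. We claim that
$$D(q_L^{\alpha\beta})\le E+K/T.\tag{23}$$
For $\kappa=0$ this is Cauchy–Schwarz, since $v\cdot Y=1$.

For $\kappa>0$, let $\bar q$ and $\hat q$ be the mean and maximum of the $P^2$ numbers $q_L^{\alpha\beta}$. Cauchy–Schwarz and (21) give
$$E\ge D(Y^{\mathsf T}C^{(L)}Y/P^2)\ge D(\bar q).$$
Applying (22) to the maximizing pair gives $\mathcal B_L+D(\hat q)\ge j_*$. Hence $D(\bar q)-D(\hat q)\le K/T$. Now $\hat q-q_L^{\alpha\beta}\le P^2(\hat q-\bar q)$, and $|D'|$ varies on $[0,g]$ by a factor independent of $\gamma$. So $D(q_L^{\alpha\beta})\le D(\hat q)+K/T$, which proves (23).

It follows that
$$j_*\le j(q^{\alpha\beta})\le j_*+K/T-(\mathcal B_L-b_L^{\alpha\beta}).$$
By (22), $\mathcal B_m-b_m^{\alpha\beta}$ is non-negative and non-decreasing in $m$. Both claims follow. ∎

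**Proof of Theorem 1.** Part (a) follows from Lemmas 7 and 11. Part (b) then follows from Lemma 9 with $a=K/(1-s)$. ∎

**Proof of Theorem 2.** By (13) and Lemma 11, $U(q_m^{\alpha\beta})=\mathcal B_m+O(1/T)$ for every pair and every $m\ge T/2$. By Lemma 5, all the $q_m^{\alpha\beta}$ agree up to $O(1/T)$. Equation (21) gives (a).

Part (b) follows from Lemmas 8 and 11.

By (21), $g-y_\alpha y_\beta C^{(l)}_{\alpha\beta}$ lies between $g-q_l^{\alpha\beta}$ and $2(g-q_l^{\alpha\beta})$. Lemma 6 gives (c). ∎

**Proof of Corollary 3.** If $\theta<1-s$, then eventually $sL\le s'T$ for a fixed $s'<1$. By Theorem 1(b), $HCH$ has at least two positive eigenvalues, and all its positive eigenvalues lie within a factor $K_{s'}^2$. Its cosine with any rank-one matrix is at most $(1+K_{s'}^{-4})^{-1/2}$.

If $\theta\ge1-s$, then $\gamma\to\infty$ and $m=\lfloor sL\rfloor\ge T-o(T)$. For each small $\varepsilon>0$, (13) and Theorem 2(b) eventually give
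$$Tq_m\ge Tq_{T-\lfloor\varepsilon T\rfloor}-K\ge\frac1{4\varepsilon}-K.$$
Thus $Tq_m\to\infty$. Theorem 2(a) gives $C^{(m)}/q_m\to YY^{\mathsf T}$, and $HY\neq0$, so the CKA tends to one. ∎

## D Proof of the sine profile

For $P=1$, finite action forces $q_l\in(0,g)$. The stationarity argument of B.2 applies to a minimizer of $J$, and again makes all $t_l$ positive. The path is good by Lemma 11, so (17) and (18) hold. Positivity of $t_{l+1}$ gives $q_{l+1}\ge F(q_l)$. Hence $q_l$ dominates the NNGP value, which is asymptotic to $1/(2l)$.

For $l/T$ in a compact subset of $(0,1)$, we therefore have $q_l\asymp1/T$, $u_l=O(1/T)$ and $t_l=O(1)$. Under $\nu_l$ it follows that $\langle h^4\rangle=3q_l^2+O(T^{-3})$ and $\langle h^6\rangle=O(T^{-3})$. Equation (17) becomes
$$q_{l+1}=q_l(1+u_l-2q_l)+O(T^{-3}),\qquad u_{l+1}=u_l(1+2q_l)+O(T^{-3}).$$

By Arzelà–Ascoli, every subsequence of $(Tq_{\lfloor sT\rfloor},Tu_{\lfloor sT\rfloor})$ has a further subsequence converging locally uniformly. Its limit $(Q,W)$ solves
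$$Q'=Q(W-2Q),\qquad W'=2WQ.$$
Then $x=\ln2Q$ solves the Liouville equation $x''=e^{2x}$, and $\mathcal E=(x')^2-e^{2x}$ is constant. The positive function $\zeta=1/(2Q)$ satisfies
$$\zeta''=\mathcal E\zeta,\qquad(\zeta')^2=1+\mathcal E\zeta^2.$$

It tends to zero at $s=0$ because $Q\ge1/(2s)$, and at $s=1$ by Theorem 2(b). This forces $\mathcal E=-\pi^2$ and $\zeta=\sin(\pi s)/\pi$. All subsequential limits of $Tq_{\lfloor sT\rfloor}$ coincide, which proves Theorem 4. ∎

## E Relation to the network posterior

Fix $L$, $\gamma$ and $\kappa>0$. Given $C^{(l)}$, the next kernel is an average of $N$ bounded i.i.d. matrices. Their cumulant-generating function is smooth in $\tilde C$ and continuous in $C^{(l)}$. By the Gärtner–Ellis theorem, the conditional laws along any convergent sequence of values of $C^{(l)}$ obey a large deviation principle with rate (2).

Varadhan's lemma and compactness then show that conditional Laplace functionals of continuous functions converge uniformly, with continuous limits. Applying this from the last layer to the first gives the Laplace principle for $(C^{(1)},\dots,C^{(L)})$, with rate $\sum_lI_l$.

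The likelihood is proportional to $e^{-NE}\det(C^{(L)}+\kappa\mathbb I)^{-1/2}$. The data term $E$ is continuous, and the determinant is bounded above and away from zero. The posterior thus has rate function $J-\min J$ and concentrates on the minimizers of $J$.
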